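# Perplexity Is Reciprocal: Neural Active Learning Provably Singles Out Its Own Held-Out Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural active learning (NAL) starts from a random labeled seed and then queries samples that perplex the current network. The seed is the only labeled data drawn from the test distribution, so it is the natural set for validation. We ask whether a network retrained without a seed sample treats that sample as fresh. For two-layer ReLU CNNs on the feature-noise data of Bu et al. (2024), it does not. After Uncertainty Sampling, the test error can be arbitrarily close to 0 while the leave-one-out error on the seed is arbitrarily close to 1. For a range of initializations and any fixed number of rounds, we derive the exact limit law. Each query criterion shifts the held-out seed in its own score and leaves the other criterion's score unchanged. After one round, erasing this trace of one of $n_0$ seed samples takes $\widetilde\Theta(\sqrt{n_0})$ edits to the labeled set. Validation also fails at arbitrarily small initialization.

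## 1 Introduction

NAL saves labels by letting a network choose its training data. Bu et al. (2024) explain its two standard criteria, uncertainty and diversity, through one principle: both favor *perplexing samples*, whose features have not yet been learned.

The networks in that theory also memorize the noise in their training data. The queries therefore depend on the individual seed samples as well as on their features. This matters when a seed sample is later withheld, for validation or because its owner asks for deletion. In passive learning, a withheld sample is distributed exactly like a test sample. For NAL we ask the following.

> **Essential Questions**
> 1. Does a network retrained without a seed sample treat that sample as fresh?
> 2. If not, do the two criteria leave the same trace, and what does it cost to remove?

### 1.1 Our Contribution

The answer comes from a symmetry. We show that the margin on an unseen sample is a sum of symmetric pairwise interactions with the training samples. Form the table of interactions between queries (rows) and seed samples (columns). A query on the seed network's decision boundary has row sum zero. If all row sums vanish, the column sums add up to zero too. The queries then give the seed no net margin, however much they help on fresh data.

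> **Reciprocal Perplexity**
> Training on samples that perplexed the seed's network makes the held-out seed more perplexing, under the same criterion.

- We give the exact joint limit law of margin and feature distance, for fresh and held-out samples (Theorem 3.5).
- We show that seed validation is biased under Uncertainty Sampling and consistent under Diversity Sampling. In the former case, the estimated error can rise as the true error falls (Corollary 3.6).
- We determine how well the scores identify a deleted sample, and how many edits hide it (Corollary 3.7).
- We show that the failure persists at small initialization, without linearizing the network (Theorem 3.8).

### 1.2 Related Work

**Neural Active Learning.** Our data model, network and criteria come from Bu et al. (2024), who bound the test error after one round. High-dimensional margin sampling for linear models is studied by Kinzel and Ruján (1990), Tifrea et al. (2023), and Cui and Lu (2026). The last is the closest theoretical work. It gives the exact test error of two successive convex fits, and its equations contain a correction that couples the fits on a shared sample. That correction is a relative of our shift. Their theorem evaluates fresh samples. Ours also evaluates withheld samples, and covers a ReLU network, several rounds and a diversity criterion.

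**Validation and Deletion.** Queried samples are known to give biased error estimates because they are unrepresentative (Kottke et al., 2019; Farquhar et al., 2021; Kanebako, 2024). The bias studied here affects samples that are exactly representative. Wahdany et al. (2026) show empirically that curation leaks the data that guided it. Their attack on the final model plants crafted samples in the pool, whereas we prove leakage with an untouched pool. Lu et al. (2025) note that a deletion can change what a selective sampler would have queried.

**Feature Learning in Learning Theory.** We use the signal-noise decomposition of Cao et al. (2022), and the ideas of persistent activations and balanced loss derivatives from Kou et al. (2023). Our expansion on unseen noise is in the spirit of Jacot et al. (2018). We prove the required estimates in full, because they must hold for adaptively chosen training sets.

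## 2 Problem Settings

**Notations.** We write $\varphi,\Phi$ for the standard normal density and distribution function, and $X,X'$ for independent standard normals. Limits are as $n_0\to\infty$ unless stated otherwise. "With high probability" means with probability tending to 1.

### 2.1 Data Distribution

**Definition 2.1.** Fix $K$ and positive probabilities $p_1,\dots,p_K$. Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be orthogonal. A sample $x$ has a uniform label $y\in\{\pm1\}$, a feature index $l\sim p$, and noise $\xi\sim N(0,I_d)$, all independent. Its two patches are $y\mu_l$ and $\xi$, and its *group* is $g=(y,l)$.

Bu et al. take $K=2$. A set $A$ is *complete* if each group count $n_g(A)$ is positive.

### 2.2 Querying Algorithms

**Neural Setting.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the network is
$$f(x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,[\sigma(\langle w_{jr},y\mu_l\rangle)+\sigma(\langle w_{jr},\xi\rangle)].$$
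Its feature map $\mathbf Z(x)\in\mathbb R^m$ has entries $\mathbf Z_r(x)=\sum_j[\sigma(\langle w_{jr},y\mu_l\rangle)+\sigma(\langle w_{jr},\xi\rangle)]$.

**Training Setting.** The network $f_A$ results from $T$ gradient steps of size $\eta$ on the average logistic loss over $A$. The initial filters $w^0_{jr}\sim N(0,\sigma_0^2I)$ are independent of each other and of the data. Different runs may share an initialization or use independent ones.

**Querying Setting.** The seed $\mathcal D_0$ has $n_0$ independent samples. In round $k=1,\dots,R$, with $R$ fixed, a batch $Q_k$ is chosen from a fresh pool $\mathcal P_k$, and $\mathcal D_k=\mathcal D_{k-1}\cup Q_k$. With $A=\mathcal D_{k-1}$:

- **Uncertainty Sampling** takes the samples with the smallest $|f_A(x)|$.
- **Diversity Sampling** takes those with the largest $D_A(x)=\|\mathbf Z(x)-\bar{\mathbf Z}\|_2$, where $\bar{\mathbf Z}$ is the average of $\mathbf Z$ over $A$.

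**Testing Setting.** Choose a nonempty $\mathcal H\subseteq\mathcal D_0$ independently of the data, with $|\mathcal H|/n_0\to v\in[0,1]$. We compare the test error of $f_{\mathcal D_R\setminus\mathcal H}$ with its *hold-out error* on $\mathcal H$. The *leave-one-out error* is the fraction of $x\in\mathcal D_0$ misclassified by $f_{\mathcal D_R\setminus\{x\}}$. Queried samples are never used for evaluation.

## 3 Theoretical Results

Let $L$ count the seed, the pools and two fresh test samples. Put $\Lambda=L\log(md)$ and $\beta=\sigma_0d>0$. The notation $O^*(\cdot)$ hides a fixed power of $\Lambda$. Let $C_0$ be an absolute constant sufficiently larger than all such powers.

**Condition 3.1.** We have $\|\mu_l\|^2\le\sqrt d$, $\;L\le\eta Td/m\le\Lambda^2$, and
$$\epsilon_0:=(1+\beta)(m^{-1/2}+d^{-1/4})+\eta d/m\le\Lambda^{-C_0}.$$

**Condition 3.2.** In addition, $\beta\ge\Lambda^{C_0}$, and for constants $\alpha_l,\lambda_k>0$ and $\kappa\in(0,1)$,
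$$2\|\mu_l\|^2\sqrt{n_0/d}\to\alpha_l,\qquad |Q_k|/n_0\to\lambda_k,\qquad |Q_k|/|\mathcal P_k|\to\kappa.$$

For example, one may take $\beta=d^{1/8}$, $m\asymp d^{1/2}$, $\eta=d^{-5/8}$, and $n_0$ a small power of $d$. The feature norms are at the benign overfitting threshold $n_0\|\mu_l\|^4\asymp d$. Condition 3.2 requires a larger initialization than Bu et al. allow. Theorem 3.8 treats their range, $\beta=O(\sqrt{n_0})$.

Until Theorem 3.8, assume both conditions and put $\epsilon=\epsilon_0+1/\beta$.

**Proposition 3.3 (Before Querying).** With high probability, the following holds for every complete subset $A$ of the $L$ samples. There are $\rho>0$ and $C_A$ such that, for every sample $x\notin A$, with $n=|A|$,
$$U_A(x):=\frac{4\sqrt d}{\rho\sqrt n}\,yf_A(x)=\frac{a_ln_g(A)+y\sum_{i\in A}y_iG_{xi}}{\sqrt n}+O^*(\epsilon),$$
$$V_A(x):=\frac{4\sqrt d}{\rho^2\sqrt n}\Big(C_A-\frac{D_A(x)^2}m\Big)=\frac{a_ln_g(A)+(1+\frac1n)\sum_{i\in A}G_{xi}}{\sqrt n}+O^*(\epsilon).$$
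Here $a_l=4\|\mu_l\|^2/\sqrt d$. The array $G$ is symmetric, does not depend on $A$, and is independent of the groups. Its entries below the diagonal are independent standard normals.

Thus Uncertainty Sampling minimizes $|U|$ and Diversity Sampling minimizes $V$. Set $\psi(u)=|u|$ for the former and $\psi(u)=u$ for the latter. Start from $\tau_0=1$ and $\nu_{0l}=p_l$, and write $s_{kl}=\alpha_l\nu_{kl}/\sqrt{\tau_k}$. For round $k$, draw $l\sim p$ independently of $X$, and choose $\zeta_k$ so that
$$\Omega_k=\{\psi(s_{k-1,l}+X)\le\zeta_k\}$$
has probability $\kappa$. Then define
$$q_{kl}=\mathbb P(l\mid\Omega_k),\quad b_k=-\mathbb E[X\mid\Omega_k],\quad \nu_{kl}=\nu_{k-1,l}+\lambda_kq_{kl},\quad \tau_k=\tau_{k-1}+\lambda_k.$$

**Proposition 3.4 (Querying Stage).** In probability, $n_{(y,l)}(\mathcal D_k)/n_0\to\nu_{kl}/2$. Moreover, $b_k>0$ for both criteria.

The numbers $q_{kl}$ describe the preference for unlearned features. The numbers $b_k$ describe a second preference, for noise that opposes what the network has memorized. Define
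$$S_l=\frac{\alpha_l(\nu_{Rl}-vp_l)}{\sqrt{\tau_R-v}},\qquad \Delta=\frac1{\sqrt{\tau_R-v}}\sum_{k=1}^R\frac{\lambda_kb_k}{\sqrt{\tau_{k-1}}}>0.$$

**Theorem 3.5 (After Querying).** Let $A=\mathcal D_R\setminus\mathcal H$. Given that $x$ has feature $l$, the pair $(U_A(x),V_A(x))$ converges in law as follows.

| Sample $x$ | Limit of $U_A(x)$ | Limit of $V_A(x)$ |
|---|---|---|
| Fresh, either criterion | $S_l+X$ | $S_l+X'$ |
| In $\mathcal H$, Uncertainty Sampling | $S_l-\Delta+X$ | $S_l+X'$ |
| In $\mathcal H$, Diversity Sampling | $S_l+X$ | $S_l-\Delta+X'$ |

The test error converges in probability to $\mathcal E_{\rm test}=\sum_lp_l\Phi(-S_l)$. The hold-out error (if $|\mathcal H|\to\infty$) and the leave-one-out error (with $v=0$) converge in probability to
$$\mathcal E_{\rm seed}=\begin{cases}\sum_lp_l\Phi(\Delta-S_l)>\mathcal E_{\rm test}&\text{for Uncertainty Sampling,}\\ \mathcal E_{\rm test}&\text{for Diversity Sampling.}\end{cases}$$

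The next result shows how large the gap can be. Its parameter limits are taken after $n_0\to\infty$.

**Corollary 3.6 (Validation).** Consider Uncertainty Sampling.

1. Suppose $\alpha_lp_l=s$ for all $l$, which includes the case of one feature. For any batch schedule, as $\kappa\to0$,
$$\mathcal E_{\rm test}=\Phi\big(-s\sqrt{\tau_R-v}\big),\qquad \mathcal E_{\rm seed}\to\Phi\Big(-\frac{s(1-v)}{\sqrt{\tau_R-v}}\Big).$$
In particular, a network trained on the queries alone is at chance on the seed.
2. Let $K=2$, $R=1$, $v=0$ and $\kappa<p_2$, and fix $\alpha_2$. There is a sequence of pairs $(\alpha_1,\lambda_1)$ along which $\mathcal E_{\rm test}\to0$ and $\mathcal E_{\rm seed}\to1-p_2$.

With a rare second feature, the network in part 2 is right on almost every fresh sample. Yet it is wrong on almost any seed sample that is left out.

**Corollary 3.7 (Deletion).**

1. In the limit law, the best test of "deleted" against "fresh" based on $(l,U,V)$ has true positive rate minus false positive rate equal to $2\Phi(\Delta/2)-1$.
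2. As $\kappa\to0$, $\Delta$ stays bounded for Uncertainty Sampling and is $\Theta(\sqrt{\log(1/\kappa)})$ for Diversity Sampling.
3. Let $\mathcal H=\{x\}$. The laws in Theorem 3.5 survive any $o(\sqrt{n_0/\log n_0})$ additions or removals of other seed or pool samples, even if these are chosen with full knowledge of the data.
4. For $R=1$, repeating the query from $\mathcal D_0\setminus\{x\}$ gives a training set independent of $x$ and changes $O_{\mathbb P}(\sqrt{n_0\log n_0})$ queries.

Finally, we drop Condition 3.2.

**Theorem 3.8 (Small Initialization).** There are absolute constants $M_1>M_2>0$ and integers $\lambda,B$ with the following property. Assume Condition 3.1 and $\beta=O(\sqrt{n_0})$. Let
$$K=2,\quad p_2=\tfrac14,\quad |\mathcal P_1|=n_0^B,\quad \omega=\sqrt{2\log|\mathcal P_1|},\quad \|\mu_l\|^2=M_l\,\omega\sqrt{d/n_0}.$$
Run one round of Uncertainty Sampling with $\lambda n_0$ queries, and hold out half of the seed. Then the test error tends to 0 in probability, while the hold-out error is at least $1/3$ with high probability.

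## 4 Proof Sketch

The main obstacle is that the training set depends on the sample being evaluated. Complete proofs are in Appendices A–D.

### 4.1 Feature Learning and Noise Memorization Analysis

We control gradient descent on all subsets at once, so adaptivity plays no role in this step. Under Condition 3.2, a training sample is memorized by half the filters of its class. An unseen noise patch activates half of those. This gives the symmetric interactions of Proposition 3.3.

### 4.2 Order-dependent Sampling Analysis

The error in Proposition 3.3 is smaller than every gap between pool scores, so the Gaussian array determines the queries. Each criterion reads one linear statistic from each row. Conditioning on these statistics spreads the selection bias evenly along the rows and leaves the rest Gaussian.

### 4.3 Held-Out Error Analysis

Each query acquires a bias of order $n_0^{-1/2}$ against each seed sample. Over $\Theta(n_0)$ queries, these biases add up to the size of the noise, which gives $\Delta$.

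At small initialization we have no linear formula. We show instead that extreme pool samples must align with the mean filter of the opposite class. The query-seed table is then close to a matrix of rank at most two, and Jensen's inequality carries this structure through the retrained network.

## 5 Numerical Illustration

The table evaluates Corollary 3.6(1) at $s=1$ and $v=0$. These are values of the limit formulas, not simulations.

| Total labels | $n_0$ | $2n_0$ | $4n_0$ | $9n_0$ |
|---|---|---|---|---|
| Test error | 15.9% | 7.9% | 2.3% | 0.13% |
| Leave-one-out error on the seed | 15.9% | 24.0% | 30.9% | 36.9% |

The mean normalized margins are $s\sqrt{\tau_R}$ and $s/\sqrt{\tau_R}$, so their product stays constant as labels are added.

## 6 Potential Extension and Implication for Practical NALs

**Practical Lessons.** In this model, seed validation can report that querying hurts when it helps. A validation set should be withheld from the networks that choose the queries, as well as from the final network. Likewise, deleting a sample and retraining from scratch does not hide it if the old queries are kept.

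**Potential Extensions.** Our width and dimension requirements are polynomial in $L$, with exponents we have not optimized. At small initialization we prove a failure for Uncertainty Sampling, on instances whose seed network is already accurate. The exact law in that regime remains open, as does the case of one pool reused across rounds.

## 7 Conclusion

Queries carry information about the individual samples that guided them. Both criteria pass this information to a retrained network, each through its own score. Under Uncertainty Sampling, the effect can make a nearly perfect network fail on its held-out seed.

## A Feature Learning and Noise Memorization Analysis

### A.1 Preliminaries

We use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$. In this appendix, each concentration bound is taken with failure probability $e^{-\Lambda^2}$. This costs only powers of $\Lambda$ and permits a union bound over all $2^L$ subsets, all samples and all filters. We may therefore treat $A$ and $x\notin A$ as fixed.

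Order the samples as seed, pools, test samples. Let $e_1,e_2,\dots$ be the Gram–Schmidt basis of their noises, and put $G_{ik}=G_{ki}=\langle\xi_i,e_k\rangle$ for $k<i$. Each row $(G_{ik})_{k<i}$ is standard Gaussian and is independent of the earlier noises, the groups and the initializations. Since $\langle\xi_k,e_k\rangle^2\sim\chi^2_{d-k+1}$, for $k<i$ we have
$$\langle\xi_i,\xi_k\rangle=G_{ik}\langle\xi_k,e_k\rangle+\sum_{a<k}G_{ia}G_{ka}=\sqrt d\,G_{ik}+O^*(1).$$
Gaussian tail bounds also give $G_{ik}=O^*(1)$, $\|\xi_i\|^2=d+O^*(\sqrt d)$, and
$$\langle\xi_i,\mu_l\rangle=O^*(d^{1/4}),\quad \langle w^0_{jr},\xi_i\rangle=O^*(\beta d^{-1/2}),\quad \langle w^0_{jr},\mu_l\rangle=O^*(\beta d^{-3/4}).$$
Let $I_{jri}=\mathbb 1\{\langle w^0_{jr},\xi_i\rangle\ge0\}$. Near-orthogonality of the noises and Hoeffding's inequality give, for $i\ne k$,
$$\frac1m\sum_rI_{jri}=\frac12+O^*(\epsilon_0),\qquad \frac1m\sum_rI_{jri}I_{j'rk}=\frac14+O^*(\epsilon_0).\tag{1}$$

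### A.2 Coefficient Analysis

Put $h=\eta d/(nm)\le\epsilon_0$ and $\theta=hT\in[1,\Lambda^2]$. Let $\ell_i^t=(1+e^{y_if^t(x_i)})^{-1}$ and $\rho_i^t=h\sum_{s<t}\ell_i^s$. Gradient descent gives
$$w^t_{jr}=w^0_{jr}+\frac jd\Big(\sum_{i\in A}y_ic^t_{jri}\xi_i+\sum_l\gamma^t_{jrl}\mu_l\Big),\tag{2}$$
where
$$c^t_{jri}=h\sum_{s<t}\ell_i^s\sigma'(\langle w^s_{jr},\xi_i\rangle),\qquad \gamma^t_{jrl}=h\sum_{s<t}\sum_{i:l_i=l}\ell_i^s\sigma'(\langle w^s_{jr},y_i\mu_l\rangle).$$
These coefficients are nondecreasing and $O^*(1)$, with $0\le c^t_{jri}\le\rho_i^t$. Write $\bar c_i^t=m^{-1}\sum_rc^t_{y_iri}$. We omit the time index at $t=T$.

**Lemma A.1.** Under Condition 3.1, with high probability, every complete $A$ satisfies the following.

1. For $j\ne y_i$, $c^t_{jri}=O^*(\epsilon_0)$. Also, $y_if^t(x_i)=\bar c_i^t+O^*(\epsilon_0)$.
2. If $I_{y_iri}=1$, then $c^t_{y_iri}=\rho_i^t$. Moreover, $\bar c_i\asymp\rho_i\asymp\log(1+\theta)$, with absolute constants.
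3. For $g=(y,l)$,
$$\sigma(\langle w_{jr},y\mu_l\rangle)=\mathbb 1\{j=y\}\frac{\|\mu_l\|^2}d\sum_{i\in A:\,g_i=g}\rho_i+O^*(\epsilon_0d^{-1/2}).$$

*Proof.* By (2), for $i\in A$,
$$|\langle w^t_{jr}-w^0_{jr},\xi_i\rangle-jy_ic^t_{jri}|\le\delta_1=O^*(d^{-1/2}).\tag{3}$$
For $j\ne y_i$, the coefficient can grow only while it is $O^*((1+\beta)d^{-1/2})$, and each step adds at most $h$. Feature pre-activations are $O^*(d^{-1/2})$. This proves part 1.

It follows that $\frac13e^{-\bar c_i^t}\le\ell_i^t\le2e^{-\bar c_i^t}$. The increment of $\bar c_i^t$ is $h\ell_i^t$ times the fraction of class-$y_i$ filters active on $\xi_i$. Hence $e^{\bar c_i^t}$ grows by at most $4h$ per step, and $\ell_i^t\ge1/(15\theta)$.

An active pre-activation $\langle w^t_{y_ir},\xi_i\rangle$ therefore changes by at least $h\ell_i^t/2-hO^*(d^{-1/2})>0$, so it stays active. By (1), the active fraction is always at least $1/3$. Thus
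$$1+ht/9\le e^{\bar c_i^t}\le1+4ht,\qquad \bar c_i^t\le\rho_i^t\le3\bar c_i^t.$$
This proves part 2, and also shows that $\ell_i^t/\ell_k^t=O(1)$.

For part 3, (2) gives
$$\big|\langle w^t_{jr},j\mu_l\rangle-\gamma^t_{jrl}\|\mu_l\|^2/d\big|\le\delta_2=O^*(\epsilon_0d^{-1/2}).$$
Once $\gamma^t_{jrl}\|\mu_l\|^2/d>\delta_2$, the filter stays active on $j\mu_l$ and inactive on $-j\mu_l$. From then on, $\gamma^t_{jrl}$ and $\sum_{g_i=(j,l)}\rho_i^t$ have equal increments.

Up to that time, or up to $T$ if it never occurs, $\gamma^t_{jrl}\|\mu_l\|^2/d\le\delta_2+hn/\sqrt d$. By completeness, the filter is active on the feature patch of some feature-$l$ sample at every step. The bounded derivative ratios then give $\sum_{g_i=(j,l)}\rho_i^t=O(n)\gamma^t_{jrl}$. So the initial phase contributes $O^*(\epsilon_0d^{-1/2})$ to both sides of part 3. ∎

### A.3 Proof of Proposition 3.3

**Memorization.** If $\langle w^0_{y_ir},\xi_i\rangle<-\delta_1$, induction in (3) gives $c^t_{y_iri}=0$ for all $t$. By the Gaussian density bound and Hoeffding's inequality, only a fraction $O^*(\epsilon)$ of filters start in $[-\delta_1,0)$. Lemma A.1 and (1) therefore give $\bar c_i^t=\rho_i^t/2+O^*(\epsilon)$, and
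$$\rho_i^{t+1}=\rho_i^t+\frac h{1+e^{\rho_i^t/2}}+hO^*(\epsilon).$$
The map $u\mapsto u+h/(1+e^{u/2})$ is 1-Lipschitz. Let $\rho$ be its $T$-th iterate from 0. Then $\rho_i=\rho+O^*(\epsilon)$, so $\rho\gtrsim1$, and
$$\frac1m\sum_r\big|c_{jri}-\rho\,\mathbb 1\{j=y_i\}I_{jri}\big|=O^*(\epsilon).\tag{4}$$

**Unseen noise.** Let $P$ project onto the span of the features and the noises in $A$. The coefficients and $\bar{\mathbf Z}$ depend on the initialization only through the vectors $Pw^0_{jr}$. The noise $\xi$ of $x$ satisfies $\|P\xi\|=O^*(1)$, so $\langle Pw^0_{jr},\xi\rangle=O^*(\beta/d)$. By (2),
$$\langle w_{jr},\xi\rangle=\varsigma X_{jr}+\delta_{jr},\qquad \delta_{jr}=\frac j{\sqrt d}\sum_iy_ic_{jri}G_{xi}+O^*(\epsilon d^{-1/2}),$$
where $\varsigma=\sigma_0\|(I-P)\xi\|=\beta d^{-1/2}+O^*(\beta/d)$. Given the data and all $Pw^0_{jr}$, the $\delta_{jr}$ are fixed and the $X_{jr}$ are independent standard normals.

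Taylor's theorem gives $\mathbb E\sigma(\varsigma X+\delta)=\varsigma/\sqrt{2\pi}+\delta/2+O(\delta^2/\varsigma)$. Take weights $\pi_r=O^*(1)$ that are fixed under this conditioning, with average $\bar\pi$. Gaussian concentration bounds the fluctuation of the weighted average below by $O^*(\varsigma/\sqrt m)$. With (4),
$$\frac1m\sum_r\pi_r\sigma(\langle w_{jr},\xi\rangle)=\frac{\beta\bar\pi}{\sqrt{2\pi d}}+\frac\rho{2\sqrt d}\sum_{i:y_i=j}G_{xi}\,\frac1m\sum_r\pi_rI_{jri}+O^*(\epsilon d^{-1/2}).\tag{5}$$

**The scores.** Take $\pi_r=1$. The first term of (5) cancels between the classes. Then (1) and Lemma A.1(3) give the formula for $U_A$.

Next take $\pi_r=\bar{\mathbf Z}_r=n^{-1}\sum_{k\in A}c_{y_krk}+O^*(\epsilon)$. By (1) and (4),
$$\bar\pi=\frac\rho2+O^*(\epsilon),\qquad \frac1m\sum_r\pi_rI_{y_iri}=\frac\rho4\Big(1+\frac1n\Big)+O^*(\epsilon).$$
Up to a term that does not depend on $x$, $m^{-1}\langle\bar{\mathbf Z},\mathbf Z(x)\rangle$ therefore equals
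$$\frac{\rho^2}{8\sqrt d}\Big[a_ln_g(A)+\Big(1+\frac1n\Big)\sum_iG_{xi}+O^*(\epsilon)\Big].$$
Finally, $m^{-1}\|\mathbf Z(x)\|^2=O^*(\beta^2/d)=O^*(\epsilon d^{-1/2})$. Expanding $D_A(x)^2$ gives the formula for $V_A$. ∎

## B Order-dependent Sampling Analysis

### B.1 Proof of Proposition 3.4

Define the *ideal process* by dropping the error terms in Proposition 3.3. Given the past, its pool scores are independent and have densities at most 1. The probability that two scores in a pool lie within $O^*(\epsilon)$ of each other is at most $L^2O^*(\epsilon)\to0$. The seed is complete with high probability. By induction over the rounds, the true and ideal processes choose the same batches with high probability. We work with the ideal process for the rest of this appendix.

Put $z_{ia}=y_iy_aG_{ia}$ for Uncertainty Sampling and $z_{ia}=G_{ia}$ for Diversity Sampling. Write $n_k=|\mathcal D_k|$. For $i\in\mathcal P_k$, set
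$$X_i=n_{k-1}^{-1/2}\sum_{a\in\mathcal D_{k-1}}z_{ia}.$$
Given the past, the triples $(y_i,l_i,X_i)$ are i.i.d., with independent coordinates and $X_i\sim N(0,1)$.

Assume the claim on group counts for $k-1$; it is immediate for the seed. Then the score of $i$ is $\psi(s_{k-1,l_i}+X_i)+o_{\mathbb P}(1)(1+|X_i|)$, uniformly in $i$. The limiting score distribution is continuous and strictly increasing on its support, so the selection threshold converges to $\zeta_k$. Apply the law of large numbers at thresholds $\zeta_k\pm\delta$ and let $\delta\to0$. This gives, in probability,
$$\frac{n_{(y,l)}(Q_k)}{n_0}\to\frac{\lambda_kq_{kl}}2,\qquad \frac1{n_0}\sum_{i\in Q_k:\,y_i=y}X_i\to-\frac{\lambda_kb_k}2,\tag{6}$$
and completes the induction.

Writing $s_l=s_{k-1,l}$, direct integration gives
$$\kappa b_k=\begin{cases}\sum_lp_l[\varphi(\zeta_k-s_l)-\varphi(\zeta_k+s_l)]&\text{(uncertainty),}\\ \sum_lp_l\varphi(\zeta_k-s_l)&\text{(diversity).}\end{cases}\tag{7}$$
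Both expressions are positive, the first because $\zeta_k,s_l>0$. ∎

### B.2 Proof of Theorem 3.5

Let $\mathcal F$ be generated by all groups and all $X_i$. It determines every batch. For $i\in\mathcal P_k$, the row $(z_{ia})_{a\in\mathcal D_{k-1}}$ equals $X_i\mathbf 1/\sqrt{n_{k-1}}$ plus an independent standard Gaussian vector in $\mathbf 1^\perp$. Later rounds read only the rows of later samples, so they never use this residual.

Given $\mathcal F$, these rows are therefore independent Gaussians, with means $X_i\mathbf 1/\sqrt{n_{k-1}}$ and covariances $I-\mathbf 1\mathbf 1^\top/n_{k-1}$. Entries within the seed, and the rows of the test samples, remain independent standard normals.

For $x\notin A$, put
$$N_x=n^{-1/2}\sum_{i\in A}z_{ix},\qquad N'_x=n^{-1/2}y\sum_{i\in A}y_iz_{ix}.$$
Up to a factor tending to 1, $N_x$ is the noise term in the score used for querying, and $N'_x$ is the noise term in the other score. Given $\mathcal F$, they are jointly Gaussian. Their variances are $1-O(1/n_0)$. Their covariance is $yn^{-1}\sum_{i\in A}y_i+O(1/n_0)$, which tends to 0 by (6).

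For fresh $x$, both conditional means vanish. For $x\in\mathcal H$, (6) gives
$$\mathbb E[N_x\mid\mathcal F]=\sum_k\frac{\sum_{i\in Q_k}X_i}{\sqrt{n\,n_{k-1}}}\to-\Delta,\qquad \mathbb E[N'_x\mid\mathcal F]=y\sum_k\frac{\sum_{i\in Q_k}y_iX_i}{\sqrt{n\,n_{k-1}}}\to0.$$
Also $a_ln_g(A)/\sqrt n\to S_l>0$, so $A$ is complete with high probability. Proposition 3.3 now gives the table.

For two distinct seed samples, all conditional cross-covariances of these sums are $O(1/n_0)$. This remains true if each sample is left out separately, because the sums then share only one entry. Their features are independent, so their error events are asymptotically independent. The same holds for the two test samples. By exchangeability, each error rate has the stated limiting mean and vanishing variance. ∎

## C Proofs of the Corollaries

The numbers $s_{kl}\le\alpha_l\sqrt{\tau_k}$ are bounded uniformly in $\kappa$. For Uncertainty Sampling, this implies $\zeta_k\to0$ as $\kappa\to0$. Since $|s_{k-1,l}+X|\le\zeta_k$ on $\Omega_k$,
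$$\Big|b_k-\sum_lq_{kl}s_{k-1,l}\Big|\le\zeta_k\to0.\tag{8}$$

**Proof of Corollary 3.6.** In part 1, induction gives $q_{kl}=p_l$ and $s_{kl}=s\sqrt{\tau_k}$. Hence $S_l=s\sqrt{\tau_R-v}$, and (8) gives $\Delta\to s(\tau_R-1)/\sqrt{\tau_R-v}$. Substitute these in Theorem 3.5.

In part 2, write $s_l=\alpha_lp_l$ and let $s_1\to\infty$. Define $\zeta$ by $p_2\mathbb P(|s_2+X|\le\zeta)=\kappa$. Then $\zeta_1\le\zeta$ and $q_{11}\le\Phi(\zeta-s_1)/\kappa$. It follows that $\zeta_1\to\zeta$ and
$$b_1\to b:=-\mathbb E\big[X\,\big|\,|s_2+X|\le\zeta\big]\in(0,s_2].$$
The upper bound holds because $s_2+X$ has nonnegative mean on a symmetric interval. Choose $\lambda_1=2s_1/b$. Then $\lambda_1q_{11}\to0$, and
$$\lambda_1^{-1/2}(S_1,\Delta,S_2)\to(b/2,\;b,\;s_2/p_2).$$
Thus $S_1,S_2\to\infty$, $S_1-\Delta\to-\infty$ and $S_2-\Delta\to\infty$. ∎

**Proof of Corollary 3.7.** Part 1 is the total variation distance between $N(0,1)$ and $N(-\Delta,1)$.

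For part 2, Uncertainty Sampling is covered by (8). For Diversity Sampling, $\kappa=\sum_lp_l\Phi(\zeta_k-s_{k-1,l})$. Mills' ratio and (7) give $b_k\sim|\zeta_k|\sim\sqrt{2\log(1/\kappa)}$.

For part 3, note that $L=O(n_0)$, so $\max|G_{ik}|=O(\sqrt{\log n_0})$ with high probability. Also $a_l=O(n_0^{-1/2})$. Each edit therefore changes an ideal score by $O(\sqrt{\log n_0/n_0})$. The total change is $o(1)$, and Proposition 3.3 holds for all complete sets simultaneously.

For part 4, the repeated query does not use $x$. By the preceding bound, removing $x$ changes every pool score by at most $\delta=O(\sqrt{\log n_0/n_0})$. A sample can change status only if its original score is within $2\delta$ of the original threshold. Given the seed, the ideal scores are i.i.d. with density at most 1. Their empirical distribution function has uniform error $O_{\mathbb P}(n_0^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. So only $O_{\mathbb P}(n_0\delta+\sqrt{n_0})$ samples lie that close to the threshold. ∎

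## D Proof of Theorem 3.8

Here $c,C>0$ denote absolute constants that do not depend on $M_1,M_2,\lambda,B$. We take $B>6$ and note that $\omega\to\infty$.

For complete $A$, put $\hat c_{ri}=c_{y_iri}/\log(1+\theta)$. Lemma A.1 gives $0\le\hat c_{ri}\le C$ and $m^{-1}\sum_r\hat c_{ri}\ge c$. Gaussian concentration gives $m^{-1}\sum_r|\langle w^0_{jr},\xi\rangle|\le\beta/\sqrt d$ for all samples. By (2) and Lemma A.1, every $x\notin A$ then satisfies
$$\frac{\sqrt d\;yf_A(x)}{\sqrt{n_0}\log(1+\theta)}=\Sigma_g+\Psi_y(x)-\Psi_{-y}(x)+O(1),\tag{9}$$
where $\Sigma_g$ depends on $x$ only through its group, and
$$\Sigma_g\asymp\frac{M_l\,\omega\,n_g(A)}{n_0},\qquad \Psi_j(x)=\frac1{m\sqrt{n_0}}\sum_r\sigma\Big(\sum_{i\in A:\,y_i=j}\hat c_{ri}G_{xi}\Big).$$

**Step 1: test error.** Take $A=\mathcal D_1\setminus\mathcal H$. The retained seed gives $\Sigma_g\ge cM_2\omega$ for every group. The row of a test sample is independent of the coefficients, so $\Psi_j(x)$ has conditional mean $O(1)$. By (9) and Markov's inequality, the test error tends to 0.

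**Step 2: the queries align with a mean filter.** Take $A=\mathcal D_0$, and condition on the seed and its initialization. Let $\bar u_j\in\mathbb R^{n_0}$ have entries $(m\sqrt{n_0})^{-1}\sum_r\hat c_{ri}$ on class $j$, and zero elsewhere. Put $u_j=\bar u_j/\|\bar u_j\|$. Then $\|\bar u_j\|\asymp1$, and the nonzero entries of $u_j$ are of order $n_0^{-1/2}$.

For a pool sample $x$, let $z_x=(G_{xi})_{i\in\mathcal D_0}$ and $Y_x=\langle u_{-y},z_x\rangle$. The identity $\sigma(a)=(a+|a|)/2$ gives
$$\Psi_{-y}(x)=\tfrac12\|\bar u_{-y}\|(Y_x+J_x),\qquad J_x=\frac{\sum_r\big|\sum_{i:\,y_i=-y}\hat c_{ri}G_{xi}\big|}{m\sqrt{n_0}\,\|\bar u_{-y}\|}\ge Y_x.$$
The $i$-th partial derivative of $J_x$ is at most $(u_{-y})_i$ in absolute value. So $J_x$ is 1-Lipschitz in $z_x$, and its mean is at most $C$. A union bound shows that, with high probability, the whole pool satisfies
$$Y_x\le\omega,\qquad J_x\le\omega+C.$$
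The same argument applies to class $y$, so $0\le\Psi_{\pm1}(x)\le C\omega$.

Fix $M_2$ large enough that all pool margins in (9) are positive. Then fix $M_1$ large enough that every feature-2 sample has a smaller margin than every feature-1 sample. The batch $Q_1$ now contains only feature 2.

The variables $Y_x$ and $\Psi_y(x)$ use disjoint coordinates and are independent. In each group, the number of pool samples with $Y_x\ge(1-2/B)\omega$ and $\Psi_y(x)\le C$ is therefore binomial, with mean at least $cn_0^2/\omega$. With high probability, each group contains such a sample that is not queried. Comparing a query $x$ with that sample in its own group, (9) gives
$$\Psi_{-y}(x)\ge\|\bar u_{-y}\|(1-2/B)\omega-O(1).$$
Since $J_x\le\omega+C$, for large $n_0$ we obtain
$$(1-6/B)\,\omega\le Y_x\le\omega\qquad\text{for all }x\in Q_1.\tag{10}$$

**Step 3: the residual is small.** The set $\mathcal P'=\{x\in\mathcal P_1:Y_x\ge(1-6/B)\omega\}$ has expected size at most $n_0^{12}$. So it has size at most $n_0^{13}$ with high probability. Given the labels, it is independent of the residuals $z_x-Y_xu_{-y}$.

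For any fixed $\lambda n_0$ rows, the operator norm of the residual matrix is a 1-Lipschitz function of a standard Gaussian matrix. By Jensen's inequality, its mean is at most that of the full Gaussian matrix, which is at most $\sqrt{\lambda n_0}+\sqrt{n_0}$. A union bound over subsets of $\mathcal P'$ bounds all these norms by $C\sqrt{\lambda n_0\log n_0}$. Using (10) and $\omega^2=2B\log n_0$, we get
$$z_x=\omega u_{-y}+\mathbf E_x\quad(x\in Q_1),\qquad \|\mathbf E\|_{\rm op}\le C\omega\sqrt{\lambda n_0/B}.$$
The block of $G$ between $\mathcal D_0\setminus\mathcal H$ and $\mathcal H$ has norm $O(\sqrt{n_0})$ with high probability. Hence, for $i\in\mathcal D_1\setminus\mathcal H$ and $x\in\mathcal H$ with label $y$,
$$G_{ix}=\omega\,(u_y)_x\,\mathbb 1\{i\in Q_1,\ y_i=-y\}+\mathbf E'_{ix},\qquad \|\mathbf E'\|_{\rm op}\le C\omega\sqrt{\lambda n_0/B}.\tag{11}$$

**Step 4: the retrained network.** Now use the coefficients for $A=\mathcal D_1\setminus\mathcal H$. For $x\in\mathcal H$, set
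$$\varepsilon_x=\frac1{m\sqrt{n_0}}\sum_{j,r}\Big|\sum_{i\in A:\,y_i=j}\hat c_{ri}\mathbf E'_{ix}\Big|.$$
Each coefficient vector has norm at most $C\sqrt{\lambda n_0}$. The triangle inequality and (11) give
$$\sum_{x\in\mathcal H}\varepsilon_x^2\le C\lambda^2\omega^2n_0/B.\tag{12}$$
This holds however the coefficients depend on $\mathbf E'$.

Let $j$ be a majority label of $Q_1$, and let $x\in\mathcal H$ belong to group $(-j,1)$. No query has feature 1, so $\Sigma_g\le CM_1\omega$. Apply $\sigma(a)\ge a$ in $\Psi_j$ and $\sigma(a)\le|a|$ in $\Psi_{-j}$. By (11), the right side of (9) is at most
$$CM_1\omega-c\lambda\omega+\varepsilon_x+O(1).$$
Fix $\lambda$ with $c\lambda\ge4CM_1$. For large $n_0$, the sample $x$ is then misclassified unless $\varepsilon_x\ge c\lambda\omega/2$. By (12), there are at most $Cn_0/B$ such exceptions. The group $(-j,1)$ makes up a fraction $3/8+o_{\mathbb P}(1)$ of $\mathcal H$. A sufficiently large $B$ therefore gives hold-out error at least $1/3$ with high probability. ∎
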